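\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{On the asymptotic stabilizability of accessible mechanical systems with \emph{non-resonant modes} or \emph{integrable actuation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the local asymptotic stabilization of underactuated simple Hamiltonian systems whose linearization is not controllable. The numbers of degrees of freedom and of actuators are arbitrary, and the equilibrium may be unstable. We assume that the system is accessible at the equilibrium, that no uncontrollable eigenvalue is zero, and that either the uncontrollable frequencies are rationally independent or the actuation bundle is integrable. We show that Chang's linear condition (all uncontrollable modes are oscillatory) is then necessary and sufficient for asymptotic stabilization by a time-invariant $C^{1}$ feedback. The feedback comes with a Lyapunov function that has a non-degenerate minimum and gives a polynomial decay rate. In the first case both can be chosen polynomial. In the second they can be chosen rational and of any prescribed finite differentiability class. For independent frequencies we also give an exact criterion that needs no accessibility. An example shows that, when both alternatives fail, such a Lyapunov function may not exist.
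\end{abstract}

\section{Introduction}

The \emph{energy shaping method} and the \emph{Lyapunov constraint based (LCB) method} are two ways of stabilizing an equilibrium of an underactuated mechanical system. Each of them produces a time-invariant control law together with a Lyapunov function. Grillo, Salomone and Zuccalli \cite{gsz1} proved that the LCB method is maximal among the methods of this kind. They also proved that it coincides with Chang's version of energy shaping when the Lyapunov function is \emph{simple}, i.e. a kinetic plus a potential term. This leaves a basic question: which equilibria can the maximal method make asymptotically stable?

Linear theory gives the answer when the linearization is controllable, and when it has an exponentially unstable uncontrollable mode. Apart from zero eigenvalues, what remains is the case in which all the uncontrollable modes are oscillatory. We call this \emph{Chang's condition}. The energy of those modes can only be removed through nonlinear couplings, whose order may be arbitrarily high.

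Chang \cite{chang} showed that his condition characterizes Lyapunov stabilizability by energy shaping for linear systems and for one degree of underactuation. Sufficient conditions for two degrees of underactuation are given in \cite{ncl}. In \cite{gsz2} it is stated that, for two degrees of freedom, Chang's condition also gives asymptotic stabilizability. Some coupling hypothesis has to be added to that statement, since an unactuated oscillator that interacts with nothing satisfies the condition and keeps its energy. Outside energy shaping, the damping theorems of Jurdjevic and Quinn \cite{jq} and van der Schaft \cite{vds} start from a positive conserved quantity and only use Lie brackets that contain one input field. The center manifold designs of \cite{aeyels,af} depend on particular low-order coefficients.

Our main goal is to prove that Chang's condition is necessary and sufficient for local asymptotic stabilization by time-invariant $C^{1}$ feedback, in any dimension and for any degree of underactuation (Theorem \ref{main}). We assume that zero is not an uncontrollable eigenvalue and that the Lie brackets of the system, of any length, span the tangent space at the equilibrium. (A weaker form of this accessibility is enough.) We also assume one of the following:
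\begin{itemize}
\item the uncontrollable frequencies are linearly independent over $\mathbb{Q}$; then the control law and a strict Lyapunov function can be chosen \emph{polynomial};
\item the bundle of actuation forces is integrable, as it is for motors placed at joints; then they can be chosen \emph{rational} and of class $C^{r}$, for any given finite $r$.
\end{itemize}
In both cases the Lyapunov function has a non-degenerate minimum, and its dissipation is bounded below by a power of the distance to the equilibrium. For independent frequencies we determine exactly when a smooth pair of this kind exists, with no accessibility assumption (Theorem \ref{exact}). Finally, we exhibit an accessible system, resonant and with non-integrable actuation, that satisfies Chang's condition and has no such pair (Theorem \ref{counter}).

The proof has two parts. First we find a large family of control laws that conserve a positive function up to very high order. Then we select one that shakes the system enough for every Lie bracket to act, and add ordinary damping. Making a system linearly controllable along its motions by a generic control is an idea of Coron \cite{coron} and Sontag \cite{sontag}. Here it has to be combined with conservation, and made quantitative at a point where the motion stops. We also use classical facts on reversible normal forms \cite{moser}, a version of the osculating algebras of \cite{amy}, and the deformation of weak Lyapunov functions into strict ones \cite{fp,mm}, with weights chosen as in \cite{villani}.

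\bigskip

The contents are arranged in this way. Section 2 fixes the problem and the hypotheses. In Section 3 we construct the conservative control laws. In Section 4 we turn them into strictly dissipative ones. Section 5 contains the three theorems.

We take for granted basic linear control theory, the Noetherian property of formal power series rings, and the standard results on normal forms, center manifolds and first-order averaging (see \cite{svm}).

\bigskip

\textbf{Basic notation.} The data are $C^{\infty}$ and all results are local. We use canonical coordinates $z=(q,p)\in\mathbb{R}^{2n}$ on $T^{\ast}Q$, centered at the equilibrium. Vector fields act on functions as derivations, and $\{f,g\}=X_{g}f$. Inequalities are meant in some neighborhood of $0$, and $c,C$ denote positive constants. By Borel's lemma, we identify a formal power series with a smooth function having that Taylor series. The ambiguity is a \emph{flat} function, i.e. one that vanishes to infinite order at $0$. The maximal ideal of $\mathbb{R}[[z]]$ is $\mathfrak{m}$.

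\section{Some preliminary notions}

\subsection{Strict solutions of the Lyapunov constraint}

Fix a simple Hamiltonian $H=\frac{1}{2}\langle p,\mathbb{H}(q)p\rangle+h(q)$, with $\mathbb{H}$ positive definite, $h(0)=0$ and $dh(0)=0$. Fix also a subbundle $W\subset T^{\ast}Q$ of rank $m\geq1$, and let $Y_{1},\dots,Y_{m}$ be the vertical lifts of a local frame of $W$. A control law $u=(u_{1},\dots,u_{m})$ defines the closed-loop field
\[
X_{u}:=X_{H}+\sum_{a}u_{a}Y_{a}.
\]
The LCB method \cite{gsz1} looks for $u$ with $u(0)=0$, a positive definite $\hat{H}$ and a function $\mu\geq0$ that satisfy the \emph{Lyapunov constraint} $X_{u}\hat{H}=-\mu$.

\begin{definition}
A \textbf{strict solution} is a pair $(\hat{H},u)$, of class at least $C^{2}$ around $0$, such that $u(0)=0$, $\hat{H}$ has a non-degenerate minimum $\hat{H}(0)=0$, and $X_{u}\hat{H}\leq-c|z|^{N}$ for some integer $N>2$.
\end{definition}

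A strict solution makes $0$ asymptotically stable, with $|z(t)|=O(t^{-1/(N-2)})$. The inequality survives any perturbation of $X_{u}$ of size $O(|z|^{N})$.

\subsection{The uncontrollable modes}

\label{modes}

After a linear change of $q$, the quadratic part of $H$ is $H_{2}=\frac{1}{2}\langle p,p\rangle+\frac{1}{2}\langle q,Sq\rangle$, with $S$ symmetric. The linearized system is $\ddot{q}=-Sq+Bu$, which we also write $\dot{z}=\mathsf{A}z+\mathsf{B}u$. Put
\[
\mathcal{C}:=\sum_{i\geq0}\operatorname{Im}(S^{i}B),\qquad E_{c}:=\mathcal{C}\times\mathcal{C},\qquad E_{o}:=\mathcal{C}^{\perp}\times\mathcal{C}^{\perp},\qquad d:=\dim\mathcal{C}^{\perp}.
\]
Then $E_{c}$ is the controllable subspace, and $z=z_{o}+z_{c}$ is an $\mathsf{A}$-invariant symplectic splitting. The uncontrollable eigenvalues are the square roots of the eigenvalues of $-S|_{\mathcal{C}^{\perp}}$. \textbf{Chang's condition} says that $S|_{\mathcal{C}^{\perp}}$ is positive definite. Our two alternative hypotheses are the following.
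\begin{description}
\item[N.] The square roots of the positive eigenvalues of $S|_{\mathcal{C}^{\perp}}$, repeated according to multiplicity, are linearly independent over $\mathbb{Q}$.
\item[I.] $W$ is integrable, i.e. locally spanned by exact $1$-forms.
\end{description}
Note that \textbf{N} is automatic if $d\leq1$, and so for one degree of underactuation. Under \textbf{I}, we always take a chart and a frame in which the fields $Y_{a}$ are constant.

Suppose that Chang's condition holds, and let $\omega_{1}^{2},\dots,\omega_{d}^{2}$ be the eigenvalues of $S|_{\mathcal{C}^{\perp}}$. By pole placement, we fix a matrix $K$, vanishing on $\mathcal{C}^{\perp}$, such that $(S-BK)|_{\mathcal{C}}$ has eigenvalues $\omega_{d+1}^{2},\dots,\omega_{n}^{2}$. We take all $\omega_{j}>0$, with $\omega_{d+1},\dots,\omega_{n}$ linearly independent over $\mathbb{Q}$ modulo the rational span of $\omega_{1},\dots,\omega_{d}$. Thus
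\[
\Lambda:=\sum_{j}\mathbb{Z}\omega_{j}=\Lambda_{o}\oplus\Lambda_{c},\qquad\Lambda_{o}:=\sum_{j\leq d}\mathbb{Z}\omega_{j},\qquad\Lambda_{c}:=\bigoplus_{j>d}\mathbb{Z}\omega_{j}.
\]
We write $Kz:=Kq$ and $\mathsf{L}:=\mathsf{A}+\mathsf{B}K$, and denote by $L$ the linear vector field with matrix $\mathsf{L}$.

Let $x_{j}$ and $\dot{x}_{j}$ be the components of $q$ and $p$ in an eigenbasis of $S-BK$ that is orthonormal on $\mathcal{C}^{\perp}$. The complex coordinates $\zeta_{j}:=(\omega_{j}x_{j}-i\dot{x}_{j})/\sqrt{2}$ satisfy $L\zeta_{j}=i\omega_{j}\zeta_{j}$, and the map $p\mapsto-p$ becomes complex conjugation. We use the norm $|z|^{2}:=\sum|\zeta_{j}|^{2}$, for which
\begin{equation}
L|z|^{2}=0\qquad\text{and}\qquad|z|^{2}=H_{2}(z_{o})+|z_{c}|^{2}.\label{norm}
\end{equation}

\subsection{Accessibility}

Put $Y_{0}:=X_{H}$. A \emph{word} is a sequence $b=(i_{1},\dots,i_{l},a)$ with $l\geq0$, $0\leq i_{s}\leq m$ and $1\leq a\leq m$. Its \emph{bracket} is
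\[
Y_{b}:=\ad Y_{i_{1}}\cdots\ad Y_{i_{l}}\,Y_{a},
\]
and $\nu(b)$ is the number of non-zero indices among $i_{1},\dots,i_{l}$. The real span $\mathcal{L}$ of the brackets is a Lie algebra, by the Jacobi identity. The system is \emph{accessible} at $0$ if $\mathcal{L}(0)=\mathbb{R}^{2n}$. Since $X_{H}(0)=0$, this is the usual Lie algebra rank condition.

\begin{remark}
\label{inv}The module of vector fields generated by the brackets is the smallest one that contains $Y_{1},\dots,Y_{m}$ and is stable under $\ad Y_{0},\dots,\ad Y_{m}$. It is also stable under $\ad(fY_{a})$, because $[fY_{a},A]=f[Y_{a},A]-(Af)Y_{a}$. So it does not change if we change the frame, or replace $Y_{0}$ by any smooth $X_{u}$.
\end{remark}

\begin{definition}
A smooth function $F$ is \textbf{transverse} if $\sum_{b}|Y_{b}F|\geq c|z|^{\ell}$ for some finite set of words and some integer $\ell$. The system is \textbf{transversally accessible} if every $F$ with a non-degenerate minimum at $0$ is transverse.
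\end{definition}

Transversality of $F$ only depends on its Taylor series and on the above module.

\begin{lemma}
\label{test}Suppose that for every $z$ there is $A\in\mathcal{L}$ with $A(0)=0$ and $z-dA(0)z\in\mathcal{L}(0)$. Then the system is transversally accessible. In particular, this holds if it is accessible at $0$.
\end{lemma}

\emph{Proof.} Let $\mathsf{Q}$ be the Hessian of $F$ at $0$, and $\sigma$ a unit vector. If $\langle\mathsf{Q}\sigma,A'(0)\rangle\neq0$ for some $A'\in\mathcal{L}$, then $|A'F|\geq c|z|$ in a small cone around $\sigma$. Otherwise, the field $A$ associated with $\sigma$ satisfies $\langle\mathsf{Q}\sigma,dA(0)\sigma\rangle=\langle\mathsf{Q}\sigma,\sigma\rangle>0$, and $AF\geq c|z|^{2}$ in such a cone. Finitely many cones cover a neighborhood of $0$.\ \ \ $\square$

\bigskip

The weaker notion is useful for symmetric systems. For the swing $H=\frac{1}{2}(p_{x}^{2}+p_{y}^{2}+(1+y)x^{2})$, actuated along $dy$, the plane $x=p_{x}=0$ is invariant and accessibility fails. But $\mathcal{L}$ contains $\partial_{p_{y}}$, $\partial_{y}$ and $x\partial_{p_{x}}$. The last field and its iterated brackets with $X_{H}$ have linear parts that induce all of $\mathfrak{sl}_{2}$ on $(x,p_{x})$, so the lemma applies.

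\subsection{Homogeneous expansions}

Assume Chang's condition. Let $\mathcal{S}_{s}$ be the space of functions $f(z)/|z|^{2M}$, where $M\geq0$ and $f$ is a homogeneous polynomial of degree $s+2M$. Degrees add under products and drop by one under partial derivatives. For $s\geq1$ these functions are of class $C^{s-1}$ at $0$. Each of them is a finite sum of eigenfunctions of $L$, with eigenvalues $i\lambda$, $\lambda\in\Lambda$. We call these numbers $\lambda$ its \emph{frequencies}. In this paper, a \emph{rational} function is a finite sum of elements of the spaces $\mathcal{S}_{s}$.

We shall also use formal sums $\sum_{s\geq s_{0}}f_{s}$, with $f_{s}\in\mathcal{S}_{s}$. Taylor's formula defines their composition with formal maps $z\mapsto z+(\text{terms of degree}\geq2)$, and such maps can be inverted degree by degree.

The symbol $\mathcal{O}_{s}$ denotes a formal sum that starts at degree $s$ or higher. It also denotes a function, smooth for $z\neq0$, with $|\partial^{\alpha}f|\leq C_{\alpha}|z|^{s-|\alpha|}$ for all $\alpha$. Truncation turns formal identities modulo $\mathcal{O}_{s}$ into identities between functions modulo $\mathcal{O}_{s}$.

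\section{Lossless control laws}

In this section and the next one we assume Chang's condition.

\begin{definition}
A \textbf{lossless pair} consists of formal power series $u^{0}=Kz+\mathcal{O}_{2}$ and $F$ such that $F$ has a non-degenerate minimum $F(0)=0$ and $X_{u^{0}}F=0$ formally. Given $N>D\geq2$ and $P\in(\mathcal{S}_{D})^{m}$, a \textbf{$P$-deformation of order $N$} of this pair is a rational pair $(u,V)$ with
\begin{equation}
u=u^{0}+P+\mathcal{O}_{D+1},\qquad V=F+\mathcal{O}_{D+1},\qquad X_{u}V=\mathcal{O}_{N+1}.\label{def}
\end{equation}
\end{definition}

The equation $X_{u^{0}}F=0$ forces $\{F,H\}$ to vanish where all the functions $Y_{a}F$ do. This is the form given in \cite{gsz1} to the matching conditions. Here it is only required formally, and $F$ need not be simple.

\subsection{Non-resonant modes}

\begin{proposition}
\label{lossN}Assume \textbf{N}. The field $X_{Kz}$ has formal first integrals $|\zeta_{j}|^{2}+\mathcal{O}_{3}$, $j=1,\dots,n$. In particular, lossless pairs $(Kz,F)$ exist. If $P$ is a homogeneous polynomial map of degree $D\geq2$, even in $p$, every such pair has polynomial $P$-deformations of all orders.
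\end{proposition}

\emph{Proof.} All the $\omega_{j}$ are now independent over $\mathbb{Q}$. So the kernel of $L$ on polynomials is spanned by the monomials in $|\zeta_{1}|^{2},\dots,|\zeta_{n}|^{2}$. A polynomial that is odd in $p$ contains none of them, and hence equals $Lg$ for some $g$. Since $L$ reverses the parity in $p$, we can take $g$ even.

Let $u=Kz$ or $u=Kz+P$. Then $X_{u}$ also reverses parity. Suppose that $V$ is an even polynomial and $X_{u}V=\mathcal{O}_{s}$. The term of degree $s$ of $X_{u}V$ is odd, so it is $Lg$ with $g$ even and homogeneous of degree $s$. Then $X_{u}(V-g)=\mathcal{O}_{s+1}$. Iterating from $V=|\zeta_{j}|^{2}$, with $u=Kz$, gives the first claim.

Any formal first integral $F$ of $X_{Kz}$ is even. Indeed, its odd part is a first integral too, and its lowest term would be an odd element of $\ker L$. Now take $u=Kz+P$, and start the iteration from the Taylor polynomial $V$ of $F$ of degree $D$, for which $X_{u}V=\mathcal{O}_{D+1}$.\ \ \ $\square$

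\subsection{Integrable actuation}

With resonances, parity is no longer enough. We use instead that the system is Hamiltonian for each open-loop input, and choose $P$ so that it cannot resonate with the low-order terms of $H$.

\begin{proposition}
\label{lossI}Assume \textbf{I}. There is a lossless pair with the following property. For all $N>D\geq2$ there is an even integer $\Omega>0$ such that the pair has a $P$-deformation of order $N$ for every $P\in(\mathcal{S}_{D})^{m}$ with frequencies in $\Omega\Lambda$.
\end{proposition}

\emph{Proof.} \emph{Step 1: a preliminary spring.} For $\lambda\in\Lambda$, the polynomial
\[
\kappa\longmapsto\det\big((S+\kappa BB^{T}-\lambda^{2})|_{\mathcal{C}}\big)
\]
does not vanish at $\kappa=i$. In fact, a null vector $x$ would satisfy $B^{T}x=0$ and $Sx=\lambda^{2}x$, and so would be orthogonal to $\mathcal{C}$. As $\Lambda$ is countable, some real $\kappa$ is a root of none of these polynomials.

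Replace $H$ by $H+\frac{\kappa}{2}\langle B^{T}q,B^{T}q\rangle$ and $K$ by $K+\kappa B^{T}$. This only shifts the control by a linear function, and it changes neither $\mathsf{L}$ nor \eqref{norm}. So we may assume that $\mathsf{A}|_{E_{c}}$ has no eigenvalue in $i\Lambda$. Then $S$ is invertible, and $\mathsf{A}$ is diagonalizable over $\mathbb{C}$.

\emph{Step 2: an auxiliary input.} The group $\Lambda_{o}$ is free abelian of finite rank. So there is an even $\Omega$ such that $\Omega\Lambda_{o}$ contains no non-zero integer combination $\sum_{j\leq d}l_{j}\omega_{j}$ with $\sum|l_{j}|\leq N$. Put $\Lambda':=\Omega\Lambda_{o}\oplus\Lambda_{c}$.

For $j>d$ we have $\pm\omega_{j}\notin\Omega\Lambda$. Hence we can solve $d\phi(\xi)\mathsf{L}\xi=\mathsf{L}\phi(\xi)+\mathsf{B}P(\xi)$, frequency by frequency, for an $E_{c}$-valued map $\phi$ with components in $\mathcal{S}_{D}$. The map $\tilde{P}:=P+K\phi$ has its frequencies in $\Omega\Lambda\subset\Lambda'$, and
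\begin{equation}
d\phi(\xi)\mathsf{L}\xi=\mathsf{A}\phi(\xi)+\mathsf{B}\tilde{P}(\xi).\label{phi}
\end{equation}
By Step 1, $\phi$ is the only solution of \eqref{phi} of this kind.

Let $\xi\in\mathbb{R}^{2n}$ move along a field $Z=L+Z_{2}+\dots+Z_{N-1}$, still to be chosen, where $Z_{s}$ is $E_{o}$-valued with components in $\mathcal{S}_{s}$. Apply to the system the input $v(\xi):=K\xi_{c}+\tilde{P}(\xi)$. Since $\dot{\xi}_{c}=\mathsf{L}\xi_{c}$, the variable $\eta:=z-\xi_{c}$ obeys Hamilton's equations for
\[
\mathcal{H}(\eta;\xi)=H_{2}(\eta)+(H-H_{2})(\eta+\xi_{c})-\langle B\tilde{P}(\xi),q(\eta)\rangle.
\]
The last term is linear in $\eta_{c}$ and independent of $\eta_{o}$.

\emph{Step 3: a normal form.} Let $\mathcal{P}_{s}$ be the space of sums $\sum_{|\alpha|\leq s}f_{\alpha}(\xi)\eta^{\alpha}$, where $f_{\alpha}\in\mathcal{S}_{s-|\alpha|}$ has its frequencies in $\Lambda'$. The terms of $\mathcal{H}-H_{2}$ lie in the spaces $\mathcal{P}_{s}$ with $s\geq3$. For the Poisson bracket in $\eta$ we have $\{\mathcal{P}_{s},\mathcal{P}_{s'}\}\subset\mathcal{P}_{s+s'-2}$.

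Take $\chi=\chi_{3}+\dots+\chi_{N}$, with $\chi_{s}\in\mathcal{P}_{s}$, and let $\Psi(\,\cdot\,;\xi)$ be the formal time-one flow of $X_{\chi}$. This time-dependent canonical transformation changes $\mathcal{H}$ into
\[
\mathcal{K}=e^{X_{\chi}}\mathcal{H}-\int_{0}^{1}e^{tX_{\chi}}(Z\chi)\,dt,
\]
where $Z$ acts on $\xi$. The quadratic term is $H_{2}$, and the term of degree $s\geq3$ is
\[
\mathcal{K}_{s}=\mathcal{G}_{s}-\mathcal{D}\chi_{s},\qquad\mathcal{D}:=(\mathsf{A}\eta)\cdot\partial_{\eta}+(\mathsf{L}\xi)\cdot\partial_{\xi}.
\]
Here $\mathcal{G}_{s}$ only involves $\mathcal{H}$, $\chi_{3},\dots,\chi_{s-1}$ and $Z_{2},\dots,Z_{s-2}$.

We choose $\chi_{s}$ and $Z_{s-1}$ by induction on $s\leq N$, in such a way that each $Z_{s-1}$ commutes with $L$ and annihilates $|\xi|^{2}$. The fields already chosen preserve frequencies, so $\mathcal{G}_{s}\in\mathcal{P}_{s}$. The operator $\mathcal{D}$ is diagonalizable over $\mathbb{C}$ on this space. Hence there is a unique $\chi_{s}$ in its range such that $\mathcal{D}\mathcal{K}_{s}=0$.

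By Step 1, $\mathcal{K}_{s}$ has no term of degree one in $\eta_{c}$. Its part of degree zero in $\eta_{c}$ is a sum of products $f(\xi)g(\eta_{o})$ of eigenfunctions with opposite frequencies, where $g$ is a monomial of degree at most $N$. The frequency of $g$ then lies in $\Lambda'\cap\Lambda_{o}=\Omega\Lambda_{o}$, so it is zero by the choice of $\Omega$. Therefore $\{g,H_{2}\}=0$ and $Lf=0$. It follows that
\[
Z_{s-1}(\xi):=X_{\mathcal{K}_{s}}(\eta;\xi)\big|_{\eta=\xi_{o}}=\sum f(\xi)\,X_{g}(\xi_{o})
\]
is $E_{o}$-valued, commutes with $L$ and, by \eqref{norm}, annihilates $|\xi|^{2}$. This completes the induction.

\emph{Step 4: back to a feedback.} By construction, $\eta=\xi_{o}$ solves Hamilton's equations for $\mathcal{K}$ up to $\mathcal{O}_{N}$. So the map $\Phi(\xi):=\xi_{c}+\Psi(\xi_{o};\xi)=\xi+\mathcal{O}_{2}$ satisfies
\begin{equation}
d\Phi\cdot Z=X_{H}\circ\Phi+\mathsf{B}v+\mathcal{O}_{N}.\label{conj}
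\end{equation}
Define $u:=v\circ\Phi^{-1}$ and $V:=|\Phi^{-1}|^{2}$. Since $Z|\xi|^{2}=0$, Eq. \eqref{conj} gives $X_{u}V=\mathcal{O}_{N+1}$.

If $P=0$, all the coefficients $f_{\alpha}$ are polynomials in $\xi_{c}$. Their frequencies lie in $\Lambda_{c}$, and $\Lambda_{c}\cap\Lambda_{o}=0$. So the induction does not involve $\Omega$ and goes on for all $s$. It yields formal power series $\Phi^{0}$, $Z^{0}$ and a lossless pair $(u^{0},F)$, none of which depends on $N$ or $D$.

For general $P$, the two inductions first differ at $s=D+1$, by a term linear in $\eta_{c}$. This term changes $\chi_{D+1}$ but not $\mathcal{K}_{D+1}$. Hence $Z-Z^{0}=\mathcal{O}_{D+1}$, and $\Phi-\Phi^{0}$ starts with an $E_{c}$-valued term of degree $D$. By \eqref{conj} that term solves \eqref{phi}, so it is $\phi$. Consequently
\[
u=u^{0}+\tilde{P}-K\phi+\mathcal{O}_{D+1}=u^{0}+P+\mathcal{O}_{D+1},\qquad V=F+\mathcal{O}_{D+1}.
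\]
It remains to drop from $u$ and $V$ the terms of degree greater than $N$.\ \ \ $\square$

\section{From lossless to strictly dissipative laws}

Fix a lossless pair $(u^{0},F)$ with $F$ transverse. In this section the brackets $Y_{b}$ are formed with $Y_{0}:=X_{u^{0}}$ (see Remark \ref{inv}).

\subsection{Rich signals}

Let $\mathcal{M}_{\nu}$ be the $\mathbb{R}[[z]]$-module generated by the brackets with $\nu(b)\leq\nu$, and put $\mathcal{M}_{-1}:=0$. By the Noetherian property there is $k\geq1$ such that $\mathcal{M}_{\nu}=\mathcal{M}_{k}$ for $\nu\geq k$. There is also a finite set $\mathcal{B}$ of words with $\nu(b)\leq k$ such that, for each $\nu$, those with $\nu(b)\leq\nu$ generate $\mathcal{M}_{\nu}$. Every bracket is then a smooth combination of the $Y_{b}$, $b\in\mathcal{B}$, plus a flat field. So, for some $\ell$,
\begin{equation}
\sum_{b\in\mathcal{B}}|Y_{b}F|\geq c|z|^{\ell}.\label{ell}
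\end{equation}
The integers $k$ and $\ell$ are fixed from now on. Consider the finite dimensional space
\[
\mathfrak{k}:=\bigoplus_{\nu\geq0}\mathcal{M}_{\nu}/(\mathcal{M}_{\nu-1}+\mathfrak{m}\mathcal{M}_{\nu}).
\]
Since $Y_{0}(0)=0$, the operator $\ad Y_{0}$ induces an endomorphism $T_{0}$ of each summand. By the Leibniz rule, $\ad Y_{a}$ induces a map $T_{a}$ from each summand to the next one. Let $e_{b}$ be the class of $Y_{b}$ in the summand of index $\nu(b)$. Then $e_{b}=T_{i_{1}}\cdots T_{i_{l}}e_{a}$, and these vectors span $\mathfrak{k}$.

By a \emph{signal} we mean a piecewise continuous map $v$ from an interval to $\mathbb{R}^{m}$.

\begin{definition}
Let $G(t)$ be an invertible solution of $\dot{G}=G\,(T_{0}+\sum_{a}v_{a}T_{a})$. The signal $v$ is \textbf{rich} if the vectors $G(t)e_{a}$, for all $t$ and $a$, span $\mathfrak{k}$. A map $P\in(\mathcal{S}_{D})^{m}$ is \textbf{rich} if the signal $t\mapsto P(e^{t\mathsf{L}}\sigma)$ is rich on $\mathbb{R}$ for every unit vector $\sigma$.
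\end{definition}

The choice of $G$ is immaterial. A signal that is rich on a subinterval is rich, and richness on a compact interval is an open condition in $L^{1}$.

\begin{lemma}
\label{pulse}For every $\delta>0$ there is a continuous even signal $v^{\ast}$, supported in $[-\delta,\delta]$ and rich on that interval.
\end{lemma}

\emph{Proof.} For $v$ defined on $[0,t]$ take $G(0)=\operatorname{Id}$. Put $G_{v}:=G(t)$, and let $R(v)$ be the span of the vectors $G(s)e_{a}$, $0\leq s\leq t$. For a concatenation,
\[
R(v\ast v')=R(v)+G_{v}R(v').
\]
The maximum of $\dim R(v)$ over the signals of duration $t$ is non-decreasing in $t$. So it is constant on some interval $(0,3t_{0}]$, with $t_{0}<\delta$. Let $v$ attain it, with duration $t_{0}$.

If $v'$ has duration at most $2t_{0}$, then $R(v\ast v')=R(v)$, and thus $R(v')\subset G_{v}^{-1}R(v)$. The choice $v'=v$ shows that $G_{v}^{-1}R(v)=R(v)$. The choice $v'=v''\ast v$, with $v''$ constant and short, shows that $G_{v''}R(v)\subset R(v)$. So $R(v)$ is stable under $T_{0},\dots,T_{m}$. It contains every $e_{a}$, hence it is $\mathfrak{k}$. Now approximate $v$ in $L^{1}$ by a continuous signal supported in $(0,t_{0})$, and add its mirror image.\ \ \ $\square$

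\begin{lemma}
\label{rich}For every even $\Omega>0$ there is a rich homogeneous polynomial map $P_{0}$, of even degree and even in $p$, with frequencies in $\Omega\Lambda$.
\end{lemma}

\emph{Proof.} Take distinct primes $\varrho_{1},\dots,\varrho_{n}$ and put $\tau_{j}:=2\pi/(\Omega\varrho_{j}\omega_{j})$. If the primes are large, then $l\tau_{j}\notin\tau_{i}\mathbb{Z}$ for $i\neq j$ and $1\leq l\leq n$. Choose $\delta$ so that $4\delta$ is smaller than every $\tau_{j}$ and than all the corresponding distances $\operatorname{dist}(l\tau_{j},\tau_{i}\mathbb{Z})$. With $v^{\ast}$ as in Lemma \ref{pulse}, define on the unit sphere
\[
f(\zeta):=\sum_{j=1}^{n}\min\{1,\sqrt{n}\,|\zeta_{j}|\}\sum_{l\in\mathbb{Z}}v^{\ast}\Big(\frac{\arg\zeta_{j}}{\omega_{j}}-l\tau_{j}\Big).
\]
This map is continuous. It is invariant under the finite group $\Gamma$ generated by conjugation and by the multiplication of single coordinates by $\Omega$-th roots of unity.

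Along an orbit of $L$, $f$ is a sum of $n$ trains of pulses, with periods $\tau_{j}$. For some $j$ we have $|\zeta_{j}|\geq1/\sqrt{n}$, so the $j$-th train has full amplitude. By the choice of $\delta$, any other train overlaps at most one of $n$ consecutive pulses of this one. Hence, on some time interval, the signal is exactly a translate of $v^{\ast}|_{[-\delta,\delta]}$.

Thus every continuous map that is uniformly close enough to $f$ gives a rich signal on every orbit. Take a polynomial approximation and average it over $\Gamma$. The result is even in $p$ and has its frequencies in $\Omega\Lambda$. Its terms have even degree, since $-\operatorname{Id}\in\Gamma$. Multiplying them by powers of $|z|^{2}$ makes it homogeneous without changing it on the sphere.\ \ \ $\square$

\subsection{The derivatives of the output}

Let
\begin{equation}
D\geq\max\{4,\ell+1\},\qquad N:=2(kD+\ell).\label{DN}
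\end{equation}
Suppose that $P\in(\mathcal{S}_{D})^{m}$ is rich and that $(u,V)$ is a $P$-deformation of order $N$. Put $w:=u-u^{0}$, so that $X_{u}=Y_{0}+\sum_{a}w_{a}Y_{a}$.

For a smooth signal $v$, we have $\frac{d}{dt}(Ge_{b})=G\,(e_{(0,b)}+\sum_{i\geq1}v_{i}e_{(i,b)})$. Repeated use of this rule gives
\begin{equation}
\frac{d^{j}}{dt^{j}}\,Ge_{a}=G\sum_{b}\gamma_{j,a,b}(v,\dot{v},\ddot{v},\dots)\,e_{b},\label{gam}
\end{equation}
where the sum is finite and $\gamma_{j,a,b}$ is a universal homogeneous polynomial of degree $\nu(b)$. Define the functions $\beta_{j}=(\beta_{j,1},\dots,\beta_{j,m})$ by
\[
\beta_{j,a}:=\sum_{b}\gamma_{j,a,b}(w,X_{u}w,X_{u}^{2}w,\dots)\,Y_{b}V.
\]
All of them are $\mathcal{O}_{1}$, and $\beta_{0,a}=Y_{a}V$. We have
\[
X_{u}(Y_{b}V)=Y_{(0,b)}V+\sum_{i\geq1}w_{i}Y_{(i,b)}V-\sum_{i\geq1}(Y_{b}w_{i})\,Y_{i}V+Y_{b}(X_{u}V).
\]
The first two terms follow the rule that produced \eqref{gam}. So, by \eqref{def},
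\begin{equation}
X_{u}\beta_{j}=\beta_{j+1}+O(|\beta_{0}|)+O(|z|^{N}).\label{chain}
\end{equation}
The next estimate is the central one. Note that its exponent does not depend on $P$.

\begin{proposition}
\label{lower}There is $J\geq1$ such that
\[
\sum_{j=0}^{J}|\beta_{j}|\geq c\,|z|^{kD+\ell}\qquad\text{and}\qquad|\beta_{J+1}|\leq C\sum_{j=0}^{J}|\beta_{j}|.
\]
\end{proposition}

\emph{Proof.} Put
\[
\Theta:=\sum_{b\in\mathcal{B}}|z|^{D\nu(b)}\,|Y_{b}V|.
\]
Since $Y_{b}V=Y_{b}F+\mathcal{O}_{D}$ and $D>\ell$, Eq. \eqref{ell} gives $\Theta\geq c|z|^{kD+\ell}$. In particular, flat functions are $o(\Theta)$.

A smooth field $A$ with Taylor series in $\mathcal{M}_{\nu}$ can be written
\begin{equation}
A=\sum_{b\in\mathcal{B},\ \nu(b)\leq\nu}f_{b}Y_{b}+(\text{flat}).\label{exp}
\end{equation}
Hence $|z|^{D\nu}|AV|\leq C\Theta$. Also $X_{u}^{l}w=L^{l}P+\mathcal{O}_{D+1}$ for all $l$. By the homogeneity of the $\gamma_{j,a,b}$, it follows that $|\beta_{j}|\leq C_{j}\Theta$ for every $j$. So it suffices to find $J$ with $\sum_{j\leq J}|\beta_{j}|\geq c\Theta$.

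If there is none, there are non-zero points $z_{i}\rightarrow0$ such that $\beta_{j}(z_{i})/\Theta(z_{i})\rightarrow0$ for every $j$. Passing to a subsequence, we may assume that $z_{i}/|z_{i}|\rightarrow\sigma$ and that the limit
\[
\lambda_{\nu}(A):=\lim_{i}\frac{|z_{i}|^{D\nu}\,(AV)(z_{i})}{\Theta(z_{i})}
\]
exists for $A=Y_{b}$, $\nu=\nu(b)$, $b\in\mathcal{B}$. By \eqref{exp}, it then exists for all $A\in\mathcal{M}_{\nu}$, and it vanishes on $\mathcal{M}_{\nu-1}+\mathfrak{m}\mathcal{M}_{\nu}$. We obtain a linear form $\lambda$ on $\mathfrak{k}$. It is not zero, because $\sum_{b\in\mathcal{B}}|\lambda(e_{b})|=1$.

Let $v(t):=P(e^{t\mathsf{L}}\sigma)$ and $G(0)=\operatorname{Id}$. We have $|z_{i}|^{-D}(X_{u}^{l}w)(z_{i})\rightarrow v^{(l)}(0)$. Therefore, by \eqref{gam},
\[
\frac{d^{j}}{dt^{j}}\Big|_{t=0}\lambda(G(t)e_{a})=\lim_{i}\frac{\beta_{j,a}(z_{i})}{\Theta(z_{i})}=0
\]
for all $j$ and $a$. But $v$ is analytic, and so is $G$. Thus $\lambda(G(t)e_{a})=0$ for all $t$ and $a$, which contradicts the richness of $P$.\ \ \ $\square$

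\subsection{Damping}

\begin{proposition}
\label{damp}Let $D$ and $N$ be as in \eqref{DN}. If the lossless pair has a $P$-deformation of order $N$ for some rich $P\in(\mathcal{S}_{D})^{m}$, then there is a rational strict solution of class $C^{D-1}$. It is polynomial if the deformation is.
\end{proposition}

\emph{Proof.} For a small $\varepsilon>0$ put $\varepsilon_{j}:=\varepsilon^{1-2^{-j}}$, so that $\varepsilon_{0}=1$. Define
\[
\hat{u}:=u-\beta_{0},\qquad\hat{H}:=V-\sum_{j=1}^{J}\varepsilon_{j}\,\beta_{j-1}\cdot\beta_{j},\qquad\mathcal{E}:=\sum_{j=0}^{J}\varepsilon_{j}|\beta_{j}|^{2}.
\]
Then $X_{\hat{u}}V=-|\beta_{0}|^{2}+O(|z|^{N+1})$. Eq. \eqref{chain} also holds for $X_{\hat{u}}$, since the functions $Y_{a}\beta_{j}$ are bounded. Hence
\[
X_{\hat{u}}\hat{H}\leq-\mathcal{E}+\sum_{j=1}^{J}\varepsilon_{j}|\beta_{j-1}||\beta_{j+1}|+C\sum_{j=1}^{J}\varepsilon_{j}|\beta_{0}|\big(|\beta_{j-1}|+|\beta_{j}|\big)+C|z|^{N+1}.
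\]
In the first sum, a term with $j<J$ is at most $\varepsilon_{j}(\varepsilon_{j-1}\varepsilon_{j+1})^{-1/2}\mathcal{E}$. The term with $j=J$ is at most $C(\varepsilon_{J}/\varepsilon_{J-1})^{1/2}\mathcal{E}$, by Proposition \ref{lower}. The second sum is at most $C\varepsilon_{1}^{1/2}\mathcal{E}$. All these factors tend to zero with $\varepsilon$, because $j\mapsto1-2^{-j}$ is strictly increasing and strictly concave. So, for a fixed small $\varepsilon$, Proposition \ref{lower} gives
\[
X_{\hat{u}}\hat{H}\leq-\tfrac{1}{2}\mathcal{E}+C|z|^{N+1}\leq-c|z|^{N}.
\]
Since $\beta_{j}=O(|z|)$, the quadratic part of $\hat{H}$ is close to that of $F$, and so it is positive definite.

The functions $\hat{H}$ and $\hat{u}$ are sums of products of smooth and rational functions, so they have expansions in the spaces $\mathcal{S}_{s}$. They differ from smooth functions by $\mathcal{O}_{D}$, so the terms of degree less than $D$ are polynomials. Dropping the terms of degree greater than $N$ changes $X_{\hat{u}}\hat{H}$ by $O(|z|^{N+1})$. This leaves a rational strict solution of class $C^{D-1}$. If $(u,V)$ is polynomial, the expansions are Taylor series and the solution is polynomial.\ \ \ $\square$

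\section{The LCB method and asymptotic stabilizability}

\subsection{Necessity and sufficiency of Chang's condition}

\begin{theorem}
\label{main}Consider a simple Hamiltonian $H$, a subbundle $W\subset T^{\ast}Q$ and a critical point of $X_{H}$. Suppose that the system is accessible there, or just transversally accessible, and that zero is not an uncontrollable eigenvalue. If \textbf{N} or \textbf{I} holds, the following conditions are equivalent.
\begin{enumerate}
\item Some time-invariant $C^{1}$ control law makes the point a stable equilibrium.
\item Some time-invariant $C^{1}$ control law makes it locally asymptotically stable.
\item Chang's condition holds.
\item For every finite $r\geq2$ there is a strict solution of class $C^{r}$.
\end{enumerate}
Under \textbf{N}, the strict solution can be chosen polynomial, in any given chart of $Q$ and frame of $W$. Under \textbf{I} it can be chosen rational, with a denominator that vanishes only at the critical point.
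\end{theorem}

\emph{Proof.} Clearly $4\Rightarrow2\Rightarrow1$. If $3$ fails, then $S|_{\mathcal{C}^{\perp}}$ has a negative eigenvalue, since it is invertible. The linearization of every $C^{1}$ closed loop then has a positive eigenvalue, and $1$ fails. It remains to prove $3\Rightarrow4$.

Assume \textbf{N}. Take a lossless pair from Proposition \ref{lossN}. Its function $F$ is transverse by hypothesis, so Section 4 applies. Let $P_{0}$ be given by Lemma \ref{rich} with $\Omega=2$, and let $D_{0}$ be its degree. Choose an even $D\geq D_{0}$, and $N$, as in \eqref{DN}. The polynomial map $P:=|z|^{D-D_{0}}P_{0}$ is rich and even in $p$. Proposition \ref{lossN} gives a polynomial $P$-deformation of order $N$, and Proposition \ref{damp} gives a polynomial strict solution.

Assume \textbf{I}, and take the lossless pair of Proposition \ref{lossI}. Again $F$ is transverse. This time we first choose an even $D>r$, and $N$, as in \eqref{DN}. Then we take $\Omega$ from Proposition \ref{lossI}, and finally $P_{0}$, of degree $D_{0}$, from Lemma \ref{rich}. The map $P:=|z|^{D-D_{0}}P_{0}$ lies in $(\mathcal{S}_{D})^{m}$, is rich, and has its frequencies in $\Omega\Lambda$. So there is a $P$-deformation of order $N$, and Proposition \ref{damp} ends the proof.\ \ \ $\square$

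\subsection{A criterion without accessibility}

Under \textbf{N}, the above proof only needs one transverse first integral. Let us see that this is also necessary. Recall the matrix $K$ fixed in Section \ref{modes}.

\begin{theorem}
\label{exact}Assume Chang's condition and \textbf{N}. The following conditions are equivalent.
\begin{enumerate}
\item There is a $C^{\infty}$ strict solution.
\item There is a polynomial strict solution.
\item $X_{Kz}$ has a transverse formal first integral with a non-degenerate minimum at $0$.
\end{enumerate}
\end{theorem}

\emph{Proof.} We have just proved $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. Assume $1$, and let $(\hat{H},u)$ be the solution. Put $X:=X_{Kz}$, and let $\mathcal{M}$ be the $\mathbb{R}[[z]]$-module generated by all the brackets. It is a Lie algebra, and $[X,\mathcal{M}]\subset\mathcal{M}$.

By Krull's intersection theorem, membership in an ideal or a submodule can be tested on finite jets. It follows that the flow of any $A\in\mathcal{M}$ with $A(0)=0$ preserves $X+\mathcal{M}$. Note also that an inequality $f\leq-c|z|^{N}$ only depends, up to the constant, on the $N$-jet of $f$. So it makes sense for formal series.

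\emph{Step 1: the center manifold.} Replace $u_{a}$ by $u_{a}-Y_{a}\hat{H}$, which gives another strict solution. The linear part $\hat{\mathsf{A}}$ of $X_{u}$ and the Hessian $\mathsf{Q}$ of $\hat{H}$ now satisfy
\[
\mathsf{Q}\hat{\mathsf{A}}+\hat{\mathsf{A}}^{T}\mathsf{Q}\leq-2\mathsf{Q}\mathsf{B}\mathsf{B}^{T}\mathsf{Q}.
\]
Let $x$ be an eigenvector of $\hat{\mathsf{A}}$ with eigenvalue in $i\mathbb{R}$. The Hermitian form of the left side vanishes at $x$, so both sides annihilate $x$. Then $\mathsf{Q}x$ is an eigenvector of $\hat{\mathsf{A}}^{T}$ and $\mathsf{B}^{T}\mathsf{Q}x=0$. Hence $\mathsf{Q}x$ annihilates $E_{c}$, and $x$ cannot lie in the complexification of $E_{c}$.

Thus $\hat{\mathsf{A}}|_{E_{c}}$ has no eigenvalue in $i\mathbb{R}$, and $X_{u}$ has a formal center manifold $z_{c}=g(z_{o})$. The law
\[
u'(z):=u(z_{o}+g(z_{o}))+K(z_{c}-g(z_{o}))
\]
gives the same dynamics on this manifold. The linear part of $X_{u'}$ is conjugate to $\mathsf{L}$ by the shear $z\mapsto z+dg(0)z_{o}$.

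The values at $0$ of the fields $(\ad X)^{j}Y_{a}$ span $E_{c}$. So some $A\in\mathcal{M}$ vanishes at $0$ and has linear part $dg(0)z_{o}$. Its time-one flow pulls $X_{u'}$ back to a field
\[
X'=X+M,\qquad M\in\mathcal{M},\quad M=\mathcal{O}_{2}.
\]
This field has an invariant formal manifold tangent to $E_{o}$. On it there is a function $f$ with a non-degenerate minimum and $X'f\leq-c|z_{o}|^{N}$.

\emph{Step 2: normal forms.} Pass to Poincar\'e--Dulac coordinates for $X$, tangent to the identity, so that $[L,X]=0$. On every jet space, $L$ acts as the semisimple part of $X$. Hence the first integrals of Proposition \ref{lossN} are series in $I_{j}:=|\zeta_{j}|^{2}$. Inverting them, we get $XI_{j}=0$ for all $j$. For the same reason, $\mathcal{M}$ is stable under $\ad L$, under the projection onto its kernel, and under its inverse on its range.

We can therefore normalize $X'$ without leaving $X+\mathcal{M}$. If the component of $M$ in the range of $\ad L$ is $\mathcal{O}_{s}$, write it as $[L,A]$ with $A\in\mathcal{M}$ and $A=\mathcal{O}_{s}$. Replacing $X'$ by $e^{\ad A}X'$ makes that component $\mathcal{O}_{s+1}$. In the limit, $X'$ commutes with $L$, and so with the torus of rotations of the coordinates $\zeta_{j}$.

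Then $E_{o}$ is invariant under $X'$. It is the only invariant formal graph tangent to $E_{o}$, since the lowest term of any other would give $\omega_{j}\in\Lambda_{o}$ for some $j>d$. Averaging $f$ over the torus, we may assume that $f=f(I_{1},\dots,I_{d})$.

\emph{Step 3: transversality.} The series $F:=f+\sum_{j>d}I_{j}$ is a first integral of $X$ with a non-degenerate minimum. The ideal $\mathcal{J}:=\{AF:A\in\mathcal{M}\}$ is stable under $L$. For $j>d$, its complexification contains a series $\zeta_{j}+\mathcal{O}_{2}$, because $E_{c}\subset\mathcal{M}(0)$. The component of frequency $\omega_{j}$ of that series is $\zeta_{j}$ times a unit. So $\mathcal{J}$ contains the coordinates of $z_{c}$.

It also contains $MF=X'F$. Hence it contains the series
\[
|z_{c}|^{2}-(X'F)(z_{o})\geq c|z|^{N}.
\]
Up to a flat function, each element of $\mathcal{J}$ is a finite smooth combination of the functions $Y_{b}F$. Thus $F$ is transverse.\ \ \ $\square$

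\subsection{A resonant system with non-integrable actuation}

Take $Q=\mathbb{R}^{3}$, with coordinates $x=(x_{1},x_{2})$ and $y$, and momenta $p=(p_{1},p_{2})$ and $s$. In this section $|\cdot|$ is the Euclidean norm. Let
\begin{equation}
\begin{aligned}
H&=\tfrac{1}{2}\big(|p|^{2}+s^{2}\big)+\tfrac{1}{2}|x|^{2}+\tfrac{1}{4}|x|^{4}-\tfrac{1}{2}y^{2}+x_{1}y^{6}+x_{2}y^{7},\\
W&=\operatorname{span}\big\{dy+y\,|x|^{2}(x_{1}\,dx_{2}-x_{2}\,dx_{1})\big\}.
\end{aligned}\label{ex}
\end{equation}
Chang's condition holds, with $\omega_{1}=\omega_{2}=1$.

\begin{theorem}
\label{counter}The system \eqref{ex} is accessible at $0$. However, there is no pair formed by a $C^{1}$ control law $u$ with $u(0)=0$ and a $C^{2}$ function $\hat{H}$ with a non-degenerate minimum at $0$ such that $X_{u}\hat{H}<0$ in a punctured neighborhood of $0$. In particular, there is no strict solution.
\end{theorem}

\emph{Proof.} Give weight $1$ to $y,s$, weight $6$ to $x_{1},p_{1}$ and weight $7$ to $x_{2},p_{2}$. The parts of lowest weight of $Y_{1}$ and $X_{H}$ are $\partial_{s}$ and
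\[
\bar{X}=s\partial_{y}+y\partial_{s}+p\cdot\partial_{x}-(x_{1}+y^{6})\partial_{p_{1}}-(x_{2}+y^{7})\partial_{p_{2}}.
\]
We have $[\partial_{s},\bar{X}]=\partial_{y}$. At $0$, the fields $(\ad\partial_{y})^{6}\bar{X}$ and $(\ad\partial_{y})^{7}\bar{X}$ and their brackets with $\bar{X}$ are non-zero multiples of $\partial_{p_{1}},\partial_{p_{2}},\partial_{x_{1}},\partial_{x_{2}}$. The omitted terms change the value at $0$ of a bracket with $j$ factors $Y_{1}$ only in directions of weight less than $j$. This proves accessibility.

Now let $\Phi:=ys|x|^{4}-(x_{1}p_{2}-x_{2}p_{1})$. A direct calculation gives $Y_{1}\Phi=0$ and, for every $u$,
\begin{equation}
X_{u}\Phi=|x|^{4}(y^{2}+s^{2})+4ys\,|x|^{2}\,(x\cdot p)+O(|x|\,y^{6}).\label{mono}
\end{equation}
Hence, for any fixed $C$, we have $X_{u}\Phi\geq0$ at the points close enough to $0$ where
\begin{equation}
|x\cdot p|\leq\tfrac{1}{4}|x|^{2}\qquad\text{and}\qquad|y|\leq C|x|.\label{cone}
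\end{equation}

Suppose that $u$ and $\hat{H}$ exist, with $\hat{H}(0)=0$. View $x$ and $p$ as complex numbers, and put $a:=(x-ip)/2$ and $b:=(x+ip)/2$. Then $\Phi=|b|^{2}-|a|^{2}+O(|z|^{6})$. Let $\mathfrak{q}(a,b)$ be the minimum over $(y,s)$ of the quadratic part of $\hat{H}$. It is a positive definite quadratic form. We claim that
\begin{equation}
\mathfrak{q}=c_{1}|a|^{2}+c_{2}|b|^{2}.\label{diag}
\end{equation}

Fix non-zero $a_{0},b_{0}$ with $|a_{0}|\neq|b_{0}|$. Start a trajectory at $\delta(a_{0},b_{0})$, with the minimizing values of $(y,s)$. Since $\hat{H}$ decreases, the state and the control remain $O(\delta)$, and
\[
\mathfrak{q}(a(t),b(t))\leq\delta^{2}\mathfrak{q}(a_{0},b_{0})+o(\delta^{2})
\]
uniformly in $t\geq0$. Also $\ddot{x}=-x-|x|^{2}x+O(\delta^{5})$. By first-order averaging, for times $O(\delta^{-2})$ and up to errors $o(\delta)$, the numbers $a(t)$ and $b(t)$ rotate uniformly, with angular velocities
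\[
1+\tfrac{\delta^{2}}{2}\big(|a_{0}|^{2}+2|b_{0}|^{2}\big)\qquad\text{and}\qquad-1-\tfrac{\delta^{2}}{2}\big(2|a_{0}|^{2}+|b_{0}|^{2}\big).
\]
Their sum is a non-zero multiple of $\delta^{2}$. So, as $\delta\rightarrow0$, the rescaled trajectories come arbitrarily close to every point $(e^{i\theta_{1}}a_{0},e^{i\theta_{2}}b_{0})$. Hence $\mathfrak{q}$ does not increase under any of these rotations, and so it is invariant under them. This proves \eqref{diag}.

Let $z_{\delta}$ minimize $\hat{H}$ on the part of a small fixed closed ball where $\Phi\geq\delta^{2}$. Comparison with points where $a=0$ gives $\hat{H}(z_{\delta})\leq(c_{2}+o(1))\delta^{2}$. So $z_{\delta}/\delta$ is bounded, and its limit points satisfy
\[
|b|^{2}-|a|^{2}\geq1\qquad\text{and}\qquad c_{1}|a|^{2}+c_{2}|b|^{2}\leq c_{2}.
\]
They therefore have $a=0$ and $|b|=1$, which gives $|x|=1$ and $x\cdot p=0$. Thus $z_{\delta}$ satisfies \eqref{cone} for small $\delta$.

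At $z_{\delta}$ we have $d\Phi\neq0$, and so $d\hat{H}=\lambda\,d\Phi$ with $\lambda\geq0$. By \eqref{mono}, $X_{u}\hat{H}(z_{\delta})\geq0$, which is a contradiction.\ \ \ $\square$

\bigskip

The same Hamiltonian with $W=\operatorname{span}\{dy\}$ is accessible by the same calculation, and it has strict solutions by Theorem \ref{main}. The two systems differ by a term of fourth order in the direction of the force. Near circular motions, that term can change the angular momentum of the unactuated coordinates in one sense only, as \eqref{mono} shows.

\bigskip

We close with the limits of these results. The degrees of the polynomials are not estimated, since $k$ comes from the Noetherian property. Under \textbf{I} alone, the solution constructed here depends on $r$, and we do not know whether a polynomial one always exists. Theorem \ref{counter} does not exclude control laws that only admit degenerate Lyapunov functions. Uncontrollable zero eigenvalues, for which topological obstructions such as Brockett's \cite{brockett} can appear, are not treated.

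\end{document}
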